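# THE TIME COMPLEXITY OF DYNAMIC MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic model selection (DMS) explains $n$ observations by the model sequence of minimum description length (MDL), learning $d$ model transition parameters at the same time. The known exact algorithm takes time $n^{d+1}$, and the known linear-time algorithm optimizes only over a restricted set of sequences. We ask how much time the optimal code-length really requires.

We give an exact algorithm running in time $n^d$ up to logarithmic factors. We prove that this exponent is optimal unless satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search. For the mixture over all model sequences, we show that the optimal exponent is $\max\{1,d/2\}$ under the same hypothesis.

For $d=1$, a sequential algorithm stays within a constant of the unrestricted batch optimum after every observation, in polylogarithmic amortized time. For $d\ge3$, every near-linear-time algorithm must lose $n^{1-2/d-o(1)}$ nats on some inputs, again under that hypothesis.

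## 1. INTRODUCTION

We study data whose best-fitting probabilistic model changes with time. Yamanishi and Maruyama [19] proposed to track the changes by minimizing the joint code-length of the data and a sequence drawn from $K$ models. The transitions are encoded with the Krichevsky–Trofimov (KT) estimator [10]. The cost of a transition therefore depends on the whole past, and dynamic programming has to carry transition counts. If jumps of size up to $d$ are allowed, this takes time $O(Kn^{d+1})$. The same obstacle arises in decoding Bayesian hidden Markov models, for which Lember et al. [11] use local iterative methods.

Yamanishi and Sakurai [20] compared batch algorithms with a linear-time sequential one, whose guarantee refers only to the sequences that survive its window. Their paper ends with a trade-off: the faster the algorithm, the weaker its code-length bound. We ask whether such a trade-off is inherent. For fixed $K$ and $d$, and up to factors $n^{o(1)}$, our results are as follows.

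| Task | Earlier methods | This paper | Conditional lower bound |
|---|---|---|---|
| Optimal sequence | $n^{d+1}$ | $n^d$ | $n^d$ |
| Within $\varepsilon\ge1/n$ nats | $n(n/\varepsilon)^{d/2}$ | $n(n/\varepsilon)^{(d-1)/2}$ | $(n/\varepsilon)^{d/2}$ |
| Within $O(1)$ at every time | $n^{1+d/2}$ | $n^{(d+1)/2}$ | $n^{d/2}$ |
| Mixture code-length | $\min\{n^d,n^{1+d/2}\}$ | $n+n^{d/2}$ | $n^{d/2}$ |

The mixture is a multi-parameter form of the switching method of Volf and Willems [18] (see [9]). The earlier bounds in the last three rows come from running one recursion per point of a parameter grid, as done for the switching rate in [13], [16]. The bound $n^d$ for the mixture comes from fast polynomial multiplication.

Our algorithms are related to parametric inference [15] and to divide-and-conquer for parametric problems on narrow graphs [8]. For $d=1$, the batch bound can also be derived from those ideas by merging planar convex hulls. Backurs and Tzamos [3] proved hardness of Viterbi decoding in the number of states. Our lower bounds concern the sample size, and their source is the learning of the transition probabilities. We follow Abboud et al. [2] in reducing from formula satisfiability.

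Sections 2–4 give the algorithms, and Section 5 gives the lower bounds.

## 2. BATCH DYNAMIC MODEL SELECTION

Logarithms are natural and $|\cdot|$ is the Euclidean norm. The integer $d\ge1$ is fixed, constants may depend on it, and $\tilde O$ hides powers of $\log n$.

We index the data as $x_0,\dots,x_n$, so that there are $n$ transitions. The input is the table of finite losses $\ell_t(k)=-\log P(x_t|x^{t-1}:k)$ of $K$ consecutively numbered models. The predictive distributions are arbitrary. As in [20], arithmetic has unit cost.

A *model sequence*, or *path*, is $\mathbf k=(k_0,\dots,k_n)$ with $|k_t-k_{t-1}|\le d$. Let $N_r$ count its jumps of size $r$. We write $N=(N_1,\dots,N_d)$ and $N_0=n-\sum_{r\ge1}N_r$.

**Definition 1 (DMS criterion [19], [20])** *Let $A(\mathbf k)$ be $\log K+\sum_t\ell_t(k_t)$, plus $\log2$ for each nonzero jump that could have been made in either direction. Put*

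$$L(\mathbf k)=A(\mathbf k)+g_n(N),\qquad g_n(N)=\log\frac{\Gamma(n+\frac{d+1}2)}{\Gamma(\frac{d+1}2)}-\sum_{r=0}^d\log\frac{\Gamma(N_r+\frac12)}{\Gamma(\frac12)}.$$

*Let $L_n^*=\min_{\mathbf k}L(\mathbf k)$. A path is $\varepsilon$-optimal if $L(\mathbf k)\le L_n^*+\varepsilon$.*

Here $g_n$ is the KT code-length of the jump sizes. For $\lambda\in\mathbf R^d$ define

$$\psi(\lambda)=\log\Big(1+\sum_{r=1}^de^{-\lambda_r}\Big),\qquad\alpha_0=e^{-\psi(\lambda)},\qquad\alpha_r=e^{-\lambda_r-\psi(\lambda)}.$$

The function $\psi$ is convex, its gradient is $-\alpha(\lambda)=-(\alpha_1,\dots,\alpha_d)$, and its Hessian is at most the identity. Write $H(N/n)$ for the entropy of $(N_0/n,\dots,N_d/n)$. Gibbs' inequality and Stirling's formula give, uniformly in $N$,

$$nH(N/n)=\inf_\lambda\{\lambda\cdot N+n\psi(\lambda)\},\qquad g_n(N)=nH(N/n)+\tfrac d2\log n+O(1).\tag{1}$$

**Theorem 2 (Upper bound for batch DMS)** *A deterministic algorithm finds an optimal model sequence in time $\tilde O(K^3n^d)$. For $1/n\le\varepsilon\le n$, it finds an $\varepsilon$-optimal one in time $\tilde O(K^3n(n/\varepsilon)^{(d-1)/2})$.*

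The algorithm rests on two ideas.

*1) Linearization.* It suffices to minimize the additive cost $A+\lambda\cdot N$ for suitable values of $\lambda$. The iteration in [11] uses the same kind of linearization.

*2) Sharing work among parameters.* On a short time interval, the best path rarely changes as $\lambda$ moves. It can therefore be stored once for a whole cube of parameters.

**Lemma 3 (Linearization)** *Let $N^*$ be the counts of an optimal path. Every minimizer of $A+\lambda\cdot N$ is $\frac{n+1}2|\lambda-\nabla g_n(N^*)|^2$-optimal. The points $\nabla g_n(N)$, for distinct count vectors $N$, are at least $1/(n+1)$ apart and lie in $[-B,B]^d$, where $B=\lceil2+\log n\rceil$.*

*Proof.* Since $(\log\Gamma)''(x)>1/x$, the function $g_n$ is strongly concave with modulus $1/(n+1)$ on the real simplex. This gives the separation. With $u=N-N^*$ it also gives

$$g_n(N)-g_n(N^*)\le\nabla g_n(N^*)\cdot u-\frac{|u|^2}{2(n+1)}\le\lambda\cdot u+\frac{n+1}2|\lambda-\nabla g_n(N^*)|^2 .$$

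A minimizer satisfies $A-A^*\le-\lambda\cdot u$, and adding the two inequalities proves the first claim. Finally, $\partial_rg_n(N)=\sum_{j<N_0}(j+\frac12)^{-1}-\sum_{j<N_r}(j+\frac12)^{-1}$, and both sums lie in $[0,B]$. □

Halve $(0,n]$ recursively, and call the resulting intervals *blocks*. A *triple* $\tau=(I,k,k')$ consists of a block $I=(a,a+h]$ and models at times $a$ and $a+h$. We ignore triples that admit no path.

Each path for $\tau$ contributes a pair $(A,N)$ over $I$. The *best pair at $\lambda$* minimizes $A+\lambda\cdot N$, with ties resolved by the lexicographic order of $N$. This order is translation invariant. Hence the best pair is the best of at most $K$ sums of best pairs for the two halves of $I$.

A cube is *simple* for $\tau$ if all its corners have the same best pair.

**Lemma 4 (Most cubes are simple)** *The best pair is constant on a simple cube. If a cube is divided into $R^d$ equal cubes, only $O(hR^{d-1})$ of them are not simple for a given triple of length $h$.*

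*Proof.* Subtract the cost of the common best pair from that of any other pair. The difference is affine in $\lambda$ and nonnegative at the corners, hence on the cube. If it vanishes somewhere, it vanishes at a corner, so the tie is resolved in favor of the common pair.

Next let $(A,N)$ and $(A',N')$ be best at $\lambda$ and $\lambda+se_r$, where $s>0$. The two optimality inequalities give $N'_r\le N_r$. If equality holds, the pairs tie at both points and so coincide. Thus the best pair changes at most $h$ times along any axis-parallel line.

There are $d(R+1)^{d-1}$ grid lines. Every non-simple cube has an edge on which the pair changes, and each edge belongs to at most $2^{d-1}$ cubes. □

**Lemma 5 (Parameter trees)** *Let $R\le n^{O(1)}$ be a power of two, and let $\Lambda$ be the vertex set of the division of $[-B,B]^d$ into $R^d$ cubes. After preprocessing in time $\tilde O(K^3nR^{d-1})$, the best pair of any triple at any point of $\Lambda$ is available in time $\tilde O(1)$.*

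*Proof.* Treat the triples in order of increasing length. For each one, start from $[-B,B]^d$. Compute and store the best pairs at the corners, using the trees of the two halves, in time $\tilde O(K)$. Stop if the cube is simple or of the finest size. Otherwise split it into $2^d$ cubes and recurse.

By Lemma 4 the tree has $\tilde O(hR^{d-1})$ nodes. The block lengths sum to $O(n\log n)$, which gives the time bound. To answer a query, descend to a leaf containing the point. Either the leaf is simple or the point is one of its corners. □

> **Step 1. Parameter Trees.** Build the trees of Lemma 5.
>
> **Step 2. Model Sequence Search.** Find the best pair $(A,N)$ for the whole sample at each candidate $\lambda$. The candidates are all points $\nabla g_n(N')$ with $N'$ a count vector (exact version), or all of $\Lambda$ (approximate version).
>
> **Step 3. Output.** Take the candidate whose pair minimizes $A+g_n(N)$. Recover its path by one Viterbi pass with the same tie rule.

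Figure 1. Batch algorithm

*Proof of Theorem 2.* For the approximate version choose $R=\Theta(B\sqrt{n/\varepsilon})$ with a large enough constant. Lemma 3 gives correctness. Step 2 costs $\tilde O(K^2R^d)$, which is within the bound for Step 1.

For the exact version choose $R=\Theta(Bn)$. By Lemma 3 the output is optimal, and each finest cube $Q$ contains $O(1)$ candidates. Let $b(Q)$ be the number of triples for which $Q$ is not simple.

We evaluate a candidate in $Q$ recursively, saving the answers. If $Q$ is simple for a triple, we read the answer from its tree. Otherwise we pass to the two halves. This costs $\tilde O(K^2+Kb(Q))$. There are $O(n^d)$ candidates, and $\sum_Qb(Q)=\tilde O(K^2nR^{d-1})$ by Lemma 4. □

For polynomially bounded losses, the exact version run with $O(\log n)$-bit numbers is $n^{-c}$-optimal for any prescribed $c$, by Lemma 3. Section 5 shows that $n^d$ is already the right order at this precision.

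## 3. SEQUENTIAL DYNAMIC MODEL SELECTION

Now the data arrive one at a time. At each time $t$ we want a sequence competitive with $L_t^*$, the batch optimum for $x_0,\dots,x_t$. Earlier entries may be revised, so the sequence is held implicitly.

**Theorem 6 (Upper bound for sequential DMS)** *A deterministic sequential algorithm holds, at every time $t\le n$, a model sequence of code-length at most $L_t^*+O(1)$. The constant depends only on $d$. The total time is $\tilde O(K^3n^{(d+1)/2})$, and any entry of the current sequence can be read in time $\tilde O(K^2)$.*

We may assume that $n$ is a known power of two, since otherwise we double it and replay the data when needed. Take $R=\tilde O(\sqrt n)$ such that $\Lambda$ has spacing at most $n^{-1/2}$.

Let $F_t(\lambda,k)$ be the minimum of $A+\lambda\cdot N+t\psi(\lambda)$ over paths ending in $k$ at time $t$, and let $F_t(\lambda)=\min_kF_t(\lambda,k)$. A prefix consists of $O(\log n)$ blocks. So for $\lambda\in\Lambda$, the parameter trees give $F_t(\lambda,\cdot)$, and any entry of a minimizing path, in time $\tilde O(K^2)$.

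The idea is to choose, before a block begins, a short list of parameters that suffices for every possible continuation within the block. The choice adapts Dudley's approximation of convex bodies [6].

> **Step 1. Initialization.** Put $C_{(0,n]}=\Lambda$ and $\eta=1/\log_2n$.
>
> **Step 2. Parameter Selection.** When a block $I=(a,a+h]$ with parent $J$ begins, cover $[-B-1,B+1]^d$ by a grid of spacing $\sqrt{\eta/h}$. For each grid point $z$ and each $k$, put in $C_I$ a minimizer over $\lambda\in C_J$ of
> $$E_k(\lambda)+\tfrac h2|\lambda-z|^2,\qquad E_k(\lambda)=F_a(\lambda,k)+h\psi(\lambda).$$
>
> **Step 3. Output.** On receiving $x_t$, build the trees of the blocks ending at $t$. Hold a path attaining the minimum of $F_t$ over $C_{(t-1,t]}$.

Figure 2. Sequential algorithm

*Proof of Theorem 6.* We first show that, for every $t\in I$,

$$\min_{C_I}F_t\le\min_{C_J}F_t+d\eta.\tag{2}$$

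Take $\lambda\in C_J$ and a path attaining $F_t(\lambda)$. Let $k$ be its model at time $a$, and let $N'$ be its counts on $(a,t]$. Put $s=a+h-t$ and $y=N'+s\alpha(\lambda)\in[0,h]^d$.

Let $z=\lambda-y/h+w$ be the grid point nearest to $\lambda-y/h$. Let $\lambda'=\lambda+u$ be the point selected for $(z,k)$. Then

$$\tfrac h2\big(|\lambda'-z|^2-|\lambda-z|^2\big)=\tfrac h2|u|^2+u\cdot y-h\,u\cdot w\ge u\cdot y-\tfrac h2|w|^2 .$$

By the choice of $\lambda'$, it follows that $E_k(\lambda')+\lambda'\cdot y\le E_k(\lambda)+\lambda\cdot y+d\eta$. Convexity of $\psi$ gives

$$\psi(\lambda')+\lambda'\cdot\alpha(\lambda)\ge\psi(\lambda)+\lambda\cdot\alpha(\lambda).$$

Subtracting $s$ times this inequality yields

$$F_a(\lambda',k)+\lambda'\cdot N'+(t-a)\psi(\lambda')\le F_a(\lambda,k)+\lambda\cdot N'+(t-a)\psi(\lambda)+d\eta .$$

Adding the path's contribution to $A$ on $(a,t]$ proves (2).

Apply (2) at all $\log_2n$ levels. By (1), the path held has code-length at most $\min_\Lambda F_t+\frac d2\log t+O(1)$.

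Let $N$ be the counts of an optimal path at time $t$. The parameter with $\alpha_r=(N_r+1)/(t+d+1)$ lies in $[-B,B]^d$. There, $\lambda\cdot N+t\psi(\lambda)$ has value at most $tH(N/t)+d+1$ and gradient $O(1)$. Its Hessian is at most $t$ times the identity, so rounding to $\Lambda$ costs $O(1)$. By (1) again, $\min_\Lambda F_t+\frac d2\log t\le L_t^*+O(1)$.

It remains to bound the time. The grid for $z$ has $q=\tilde O(\sqrt h)$ points per axis, so $|C_I|$ and $|C_J|$ are $\tilde O(Kh^{d/2})$. Computing all values $E_k(\lambda)$ costs $\tilde O(K^3h^{d/2})$.

For each $k$ we minimize over one coordinate at a time, as in [7]. On each axis-parallel line this amounts to evaluating a lower envelope of affine functions at $q$ points. The first coordinate costs $\tilde O(|C_J|+R^{d-1}q)$. Coordinate $i\ge2$ costs $\tilde O(q^{i-1}R^{d-i}(R+q))=\tilde O(R^{d-1}q)$.

There are $n/h$ blocks of length $h$. Summing over them and adding the cost of Lemma 5 gives the claim. □

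For $d=1$ and fixed $K$, Theorem 6 attains the code-length bound of the quadratic batch algorithm of [19] at every time, with polylogarithmic amortized work. The restriction on the minimum in [20, Theorem 5] is no longer needed.

## 4. DYNAMIC MODEL AVERAGING

Averaging over model sequences gives the code-length $L_n^{\rm mix}=-\log\sum_{\mathbf k}e^{-L(\mathbf k)}$. It is smoother than $L^*_n$, which allows more work to be shared.

**Theorem 7 (Upper bound for the mixture)** *For every fixed $c$, $L_n^{\rm mix}$ can be computed within $n^{-c}$ in deterministic time $\tilde O(K^5(n+n^{d/2}))$.*

*Proof.* In this proof, $B=D=\lceil\log^2n\rceil$, and $\delta_0=\Theta(n^{-1/2}/\log^2n)$ is a power of two. We call $e^{-\Omega(\log^2n)}$ *negligible*.

*Reduction to a grid.* The Dirichlet integral gives $e^{-g_n(N)}=c_d\int p_N(\lambda)\,d\lambda$, where $p_N=\prod_{r=0}^d\alpha_r^{N_r+1/2}$ and $c_d=\Gamma(\frac{d+1}2)\pi^{-(d+1)/2}$. For $\|y\|_\infty\le n^{-1/2}$,

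$$\mathrm{Re}\Big(1+\sum_re^{-\lambda_r-iy_r}\Big)\ge\cos(n^{-1/2})\,e^{\psi(\lambda)},$$

so $|p_N(\lambda+iy)|=O(p_N(\lambda))$. Shifting the contour bounds the Fourier transform by $|\hat p_N(\xi)|=O(e^{-\|\xi\|_1/\sqrt n})\,\hat p_N(0)$. By Poisson summation, the Riemann sum on $\delta_0\mathbf Z^d$ has negligible relative error.

Also $p_N(\lambda)\le e^{-nH(N/n)-\|\lambda\|_\infty/2}$. By (1), the points outside $[-B,B]^d$ contribute a negligible fraction. These estimates are uniform in $N$. It therefore suffices to evaluate $Z(\lambda)=\sum_{\mathbf k}e^{-A-\lambda\cdot N}$ at the remaining $\tilde O(n^{d/2})$ grid points.

*Trees.* Define $Z_\tau$ likewise for each triple, and put $f=\log Z_\tau$. Then $f$ is convex and $-h\le\partial_rf\le0$. Moreover, $Z_\tau$ is a sum of at most $K$ products of values for the two halves. Unit blocks are evaluated directly.

For a block at depth $j$, start with the unit cubes tiling $[-B-dj,B+dj]^d$. For a cube with center $m$ and side $\delta$, put $\sigma=d\delta$ and use the two halves to compute

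$$f(m+\sigma e_r)+f(m-\sigma e_r)-2f(m),\qquad r=1,\dots,d.\tag{3}$$

Accept the cube if all computed values are at most 1. Otherwise reject it, and split it unless $\delta=\delta_0$. We check below that the computed values $\tilde f$ are within $1/10$ of $f$.

For an accepted cube define

$$\mu_r=\frac{\tilde f(m+\sigma e_r)-\tilde f(m-\sigma e_r)}{2\sigma},\qquad G(z)=Z_\tau(m+z)e^{-\tilde f(m)-\mu\cdot z}.$$

Then $\log G(\pm\sigma e_r)\le0.6$ and $\log G(0)\ge-0.1$. By convexity, $|\log G|\le1$ on the real ball $\|z\|_1\le\sigma$. Since $|G(z)|\le G(\mathrm{Re}\,z)$, we have $|G|\le e$ on the complex polydisc of radius $\delta$. By Cauchy's estimates, a polynomial of degree $D$ in each variable approximates $G$ on the cube within $O(2^{-D})$.

We store the interpolant of $G$ at the tensor Chebyshev nodes. This interpolation has operator norm $O(\log^dD)$. A relative error $\gamma\ge2^{-D}$ for the halves thus becomes $O(\gamma\log^dD)$ for the block. After $O(\log n)$ levels it is still negligible, which also justifies the tolerance $1/10$.

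To evaluate $Z_\tau$ at a point of a finest cube $Q$, use the stored polynomial if $Q$ lies in an accepted cube. Otherwise $Q$ was rejected, and we pass to the halves, saving the answers.

*Time.* The quantity (3) is at most $\sigma(\partial_rf(m+\sigma e_r)-\partial_rf(m-\sigma e_r))$. Along a line of centers in direction $r$, these bounds sum to at most $2d\sigma h$. Rejection requires a true value above $1/2$. So a triple rejects $\tilde O(h\delta^{2-d})$ cubes of side $\delta$, and in total $\tilde O(K^2(n+n^{d/2}))$ cubes are tested.

Let $b(I,Q)$ count the triples with block inside $I$ that reject the finest cube $Q$. Then $\sum_{I,Q}b(I,Q)=\tilde O(K^2(n+n^{d/2}))$. An evaluation in $Q$ for block $I$ costs $\tilde O(K+Kb(I,Q))$.

Each tested cube needs $\tilde O(1)$ evaluations. Each of the $K^2$ triples of $I$ needs only $\tilde O(1)$ evaluations in any one $Q$, because $O(1)$ cubes per scale are close enough to it. Summing gives the stated time. The final Riemann sum has $O(1)$ points in each $Q$ and obeys the same bound. □

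For polynomially bounded losses, floating-point numbers of polylogarithmic length suffice here.

## 5. COMPLEXITY-THEORETIC ANALYSIS

**Definition 8 (Hardness hypotheses)** *Hypothesis F states that there is no $\delta>0$ for which satisfiability of AND/OR/NOT formulas with $\nu$ variables and size $S$ is decidable in time $2^{(1-\delta)\nu}S^{O(1)}$. Hypothesis C states the same for CNF formulas of unrestricted clause width.*

Hypothesis C is from [5]. It implies Hypothesis F, which is of the kind introduced in [2]. We do not use the exponential time hypothesis or its strong bounded-width form, whose refutation was recently announced [14]. That work leaves Hypothesis C open [12]. Our reductions are deterministic, so they cover randomized algorithms if the hypotheses are assumed for them.

**Theorem 9 (Lower bounds for DMS)** *Fix a rational $\beta\in[-1,1)$ and $\delta>0$. Put $\varepsilon=n^\beta$ and $\gamma=d(1-\beta)/2$.*

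*(a) Let $\gamma>1$. Under Hypothesis F, no algorithm finds an $\varepsilon$-optimal sequence in time $K^{O(1)}n^{\gamma-\delta}$. Under Hypothesis C, time $O(n^{\gamma-\delta})$ is impossible even for $K=54d+1$.*

*(b) For $d\ge3$, both statements hold with exponent $d/2-\delta$ for computing $L_n^{\rm mix}$ within one nat.*

*(c) Let $d\ge2$. Suppose a deterministic algorithm finds $\varepsilon$-optimal sequences in time $K^{O(1)}n^{1-\delta}(n/\varepsilon)^{(d-1)/2}$. Then, for some $\delta'>0$, deterministic time $2^{(1-\delta')\nu}S^{O(1)}$ suffices to distinguish unsatisfiable formulas from those satisfied by at least half of all assignments.*

*(d) Let $d$ be part of the input. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm finds an $\varepsilon$-optimal sequence in time $f(d,K)n^{c}$ with $f$ computable and $c$ independent of $d$.*

The proof constructs a loss table that cancels the curvature of the KT code, so that a whole region of parameters is almost tied. The position of $\lambda$ in that region encodes a truth assignment, and the path evaluates a formula on it.

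Any loss table comes from real data for a fixed family of models. Let model $k$ be the Gaussian on $\mathbf R^K$ with mean $e_k$ and identity covariance. Its loss at $x$ is $-x\cdot e_k$ plus a term independent of $k$.

### 5.1. Gadgets

Number the models symmetrically about 0. A *gadget* of length $T$ specifies a set of *legal* models at each time $0,\dots,T$, equal to $\{0\}$ at both ends, and their losses at times $1,\dots,T$. Its *radius* is the largest absolute value of a legal model. Every nonzero jump adds $\log2$ to $A$.

The gadget *realizes $f$ with offset* $\bar N\in\mathbf Z^d$ if

$$\min_{\text{legal paths}}(A+\lambda\cdot N)=\lambda\cdot\bar N+f(\lambda)\quad\text{for all }\lambda .$$

Its *excess*, needed only for (b), is the supremum over $\lambda$ of this minimum plus $\log\sum_{\text{legal paths}}e^{-A-\lambda\cdot N}$.

Changing the last loss adds any constant to $f$. Concatenation adds functions, offsets and lengths, and at most adds excesses.

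**Lemma 10 (Concave functions of a linear form)** *Fix $v\in\mathbf Z^d\setminus\{0\}$, and let $s\ge1$ be an integer. Let $f$ be concave and $C^2$ on an interval $J'$. On a compact subinterval $J$, suppose that $-f''=\Theta(\kappa)$ and that $f'$ has a zero. Then a gadget of radius at most $2d$ realizes $\hat f(v\cdot\lambda)$, where*

$$\hat f\ge f\ \text{ on }J',\qquad\hat f\le f+O(s^2/\kappa)\ \text{ on }J .$$

*Its length and offset are $O(1+\kappa|J|)$ and depend only on $v$, $s$ and $f'(J)$. Its excess is $O(1+\kappa/s^2)$.*

*Proof.* We first realize a *hinge* $\min\{0,c+2u\cdot\lambda\}$, for nonzero $u\in\mathbf Z^d$. One walk goes to $d$, makes $\max\{u_r,0\}$ excursions $d\to d+r\to d$ for each $r$, and returns to 0. A second walk does the mirror image, with $\max\{-u_r,0\}$ excursions. Waiting at $\pm d$ makes their lengths equal.

At interior times the walks are at least $2d$ apart, so they are the only legal paths. Their counts differ by $2u$, and one loss sets their difference in $A$ to $c$. The length is $O(|u|)$.

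Let $\hat f$ be the minimum of those tangents to $f$ at points of $J$ whose slopes are multiples of $2s$. Concavity gives $\hat f\ge f$ on $J'$. Each $y\in J$ has such a tangent point $y'$ with $|f'(y)-f'(y')|\le2s$. Then $|y-y'|=O(s/\kappa)$, so the error at $y$ is $O(s^2/\kappa)$.

If $y_1<y_2<\cdots$ are the breakpoints and $2sj$ is the largest slope, then

$$\hat f(y)=\text{const}+2sjy+\sum_i\min\{0,2s(y_i-y)\}.$$

Concatenate these $O(\kappa|J|/s)$ hinges, with $u=-sv$, and one waiting step carrying the constant. The linear term is absorbed into the offset.

Breakpoints and tangent points interlace, so $y_{i+2}-y_i=\Omega(s/\kappa)$. The excess is at most $\sup_y\sum_ie^{-2s|y-y_i|}=O(1+\kappa/s^2)$. □

**Lemma 11 (Choice among many gadgets)** *Let $f_0,\dots,f_p$ be realized with a common length $T$, a common offset, excess at most $X$, and radius at most $\rho$, a positive multiple of $d$. Then*

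$$(p-1)f_0+\min_{1\le i\le p}f_i$$

*is realized with radius at most $3\rho+2d$, length $p(T+O(\rho))$ and excess at most $p(X+O(\rho))$. The new length and offset depend only on $p$, $\rho$ and the old length and offset.*

*Proof.* Put $D=2\rho+2d$, and use three lanes centered at $-D$, $0$ and $D$. The gadget walks from 0 to $-D$, performs $p$ rounds, and then walks from $D$ to 0. Round $i$ has three phases.

1. For $D/d$ steps, the legal models follow a climb from $-D$ to 0 in steps of $d$ and the two oscillations $\pm(D,D+d,D,\dots)$.
2. The middle lane runs the gadget for $f_i$, and both outer lanes run the gadget for $f_0$.
3. Phase 1 is repeated, except that the climb goes from 0 to $D$.

In phase 2 the lanes are at least $2d$ apart, so a path cannot change lanes. In phases 1 and 3 the legal models are alternately even and odd multiples of $d$. Every legal step there has size exactly $d$, so these phases contribute fixed counts and a fixed cost, which we cancel.

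A path can pass from the lower lane to the upper lane only through phase 2 of the middle lane, and it cannot return. It therefore uses the middle lane in exactly one round, which it may choose freely. This gives the function.

Phases 1 and 3 have $O(\rho)$ steps and at most three legal models per step. This gives the bounds on length and excess. □

### 5.2. Encoding formulas

A *layered formula* is a tree whose leaves are literals or constants, all at the same depth. The gates in each layer have one type, AND or OR, and one fan-in, at least two.

**Proposition 12 (Reduction)** *Fix a rational $\theta\in(0,(1-\beta)/4)$, and let $n$ be a large multiple of $d+1$. Let $\phi_1,\dots,\phi_M$ be layered formulas of the same shape on the same $db$ variables, with $S$ leaves and $w$ OR layers. Assume*

$$S,\,3^w\le n^{\theta/4},\qquad M\le\sqrt{n\varepsilon},\qquad2^b\le n^{-2\theta}\sqrt{n/\varepsilon}.\tag{4}$$

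*Let $\mu$ be the largest fraction of these formulas satisfied by one assignment. In time $\tilde O(Kn)$ one can compute a number $L_0$ and an $O(\log n)$-bit loss table with $K=18\cdot3^wd+1$ models such that*

$$L_n^*=L_0-n^\theta\varepsilon\,(\mu+o(1)).\tag{5}$$

*If $\beta=0$ and $M=1$, then (5) also holds for $L_n^{\rm mix}$.*

*Proof.* **Decomposing $\psi$.** Put $q=\lceil2/\theta\rceil$ and $\mathcal V=\{-q,\dots,q\}^d\setminus\{0\}$. The quadratic Taylor term of $\psi$ at 0 is

$$\frac1{2(d+1)^2}\Big(\sum_r\lambda_r^2+\sum_{r<r'}(\lambda_r-\lambda_{r'})^2\Big).$$

These squares form a basis of the quadratic forms. For a small rational $a>0$, their coefficients remain positive after we subtract $\frac a2|\lambda|^2+a\sum_{v\in\mathcal V}(v\cdot\lambda)^2$.

For $3\le j\le q$, the powers $(v\cdot\lambda)^j$ span the forms of degree $j$. Indeed, a functional annihilating them defines a polynomial in $v$ of degree $j$ that vanishes on $\{-q,\dots,q\}^d$, and so is zero. Hence

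$$\psi(\lambda)=\psi(0)-\frac{\sum_r\lambda_r}{d+1}+\frac a2|\lambda|^2+\sum_{v\in\mathcal V}p_v(v\cdot\lambda)+O(|\lambda|^{q+1})\tag{6}$$

for fixed polynomials $p_v$ with $p_v(0)=p_v'(0)=0$ and $p_v''(0)>0$.

**Leaves.** Set

$$\omega=n^{-\theta},\qquad s=\Big\lceil\frac{\sqrt{n\varepsilon}}M\Big\rceil,\qquad\kappa=\frac{an}{2SM},\qquad\zeta=\frac{n^\theta\varepsilon}M,\qquad\Delta=\frac{2\omega}{2^b}.$$

Split the variables into $d$ groups of $b$. Divide $[-\omega,\omega]$ into $2^b$ intervals of length $\Delta$, labeled by the $b$-bit strings. The interval containing $\lambda_r$ assigns values to group $r$. If there is no such interval, assign them arbitrarily. This defines an assignment $x(\lambda)$. Call $\lambda$ *central* if all its coordinates are midpoints of intervals.

A leaf depends on at most one group, say $r$. On each interval whose label makes the leaf true, with midpoint $m$, put $\chi(y)=(1-4(y-m)^2/\Delta^2)^3$. Put $\chi=0$ elsewhere. Then $\chi$ is $C^2$, and by (4),

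$$\zeta|\chi''|=O(\zeta/\Delta^2)=O(n^{1-\theta}/M)=o(\kappa).$$

We may therefore apply Lemma 10 in each coordinate, with $J=[-\omega,\omega]$ and $J'=\mathbf R$, to

$$-\tfrac\kappa2|\lambda|^2-\zeta\chi(\lambda_r).$$

Since $\chi'(\pm\omega)=0$, all leaves get the same length and offset.

**Gates.** At an AND gate, concatenate the children. At an OR gate, use Lemma 11, taking for $f_0$ the gadget of a child with all its leaves replaced by *false*. By induction, gadgets in one layer share their length and offset, and a subformula with $S'$ leaves realizes

$$-\tfrac{S'\kappa}2|\lambda|^2-\zeta\Phi(\lambda)+E(\lambda).$$

Here $\Phi$ is computed from the leaf values $\chi$ by summing at AND gates and maximizing at OR gates. The error $E$ is nonnegative everywhere and is $O(S's^2/\kappa)$ on $[-\omega,\omega]^d$.

Let $P$ be the product of the fan-ins of the AND layers of the subformula. Induction gives three facts:

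- $\Phi\le P$ everywhere.
- $\Phi\le P-1$ if $x(\lambda)$ falsifies the subformula.
- $\Phi=P$ if $\lambda$ is central and $x(\lambda)$ satisfies it.

For each $\phi_j$, apply Lemma 11 once more with $p=2$. Take for $f_1$ the function just constructed, for $f_0$ its all-false version, and $f_2=f_0-\zeta(P-1)$. Then add $\zeta(P-1)$. This doubles the quadratic term and replaces $\Phi$ by $\Psi_j=\max\{\Phi-P+1,0\}$. The value $\Psi_j(\lambda)$ is at most the truth value of $\phi_j$ at $x(\lambda)$, with equality at central points.

**The table.** Concatenate these $M$ gadgets. Their quadratic terms sum to $-\frac{an}2|\lambda|^2$. For each $v\in\mathcal V$, append the gadget of Lemma 10 for $-np_v$, with $J=[-\|v\|_1\omega,\|v\|_1\omega]$ and $J'$ a fixed neighborhood of 0.

The length and offset so far are $O(n\omega+MSK)$. This is $O(n\omega)$, because $MSK=O(n^{(1+\beta)/2+\theta/2})$ and $\theta<(1-\beta)/4$.

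Finish with a single legal walk that brings the total length to $n$ and every coordinate of the offset to $n/(d+1)$. There is room because $\omega\to0$. The walk stays in $[-d,d]$ by jumping down from nonnegative models and up from negative ones. We cancel its constant cost.

Each use of Lemma 11 triples $\rho+d$, so the radius is at most $3^{w+2}d-d$. With the stated $K$, both directions of every legal jump are available.

All legal losses are $\tilde O(n)$ in absolute value. Give every illegal model loss $n^3$. Illegal paths then do not affect $L_n^*$, and they change $L_n^{\rm mix}$ by $o(1)$. We compute the losses within $n^{-3}$, finding tangent points by bisection. This changes each code-length by $O(n^{-2})$ and takes time $\tilde O(Kn)$.

**The optimum.** Every legal path has $N_r=n/(d+1)+O(n\omega)$ for $0\le r\le d$. Since $\log\Gamma(x+\frac12)=x\log x-x+\frac12\log2\pi+O(1/x)$, these paths satisfy

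$$g_n(N)=c_n+\min_\lambda\{\lambda\cdot N+n\psi(\lambda)\}+O(1/n)\tag{7}$$

with an explicit $c_n$. The minimum is attained at $\lambda_r=\log(N_0/N_r)=O(\omega)$.

Let $V(\lambda)$ be the minimum of $A+\lambda\cdot N$ over legal paths. Exchanging the two minimizations gives

$$L_n^*=c_n+\min_\lambda\{V(\lambda)+n\psi(\lambda)\}+O(1/n),$$

with a minimizer of norm $O(\omega)$. In that range the remainder in (6), multiplied by $n$, is $O(1/n)$. The offset cancels the linear term of $n\psi$, and the gadgets cancel its other nonconstant terms. Hence

$$V(\lambda)+n\psi(\lambda)=\log K+n\psi(0)-\zeta\sum_{j=1}^M\Psi_j(\lambda)+E(\lambda)+O(1/n).$$

Here $E\ge0$, and on $[-\omega,\omega]^d$,

$$E=O(SMs^2/\kappa+s^2/n)=O(S^2\varepsilon)=o(n^\theta\varepsilon).$$

We have $\zeta\sum_j\Psi_j\le n^\theta\varepsilon\mu$ everywhere, with equality at some central point. This proves (5) with $L_0=c_n+\log K+n\psi(0)$.

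**The mixture.** If $\beta=0$ and $M=1$, then $s^2\ge n$, so the total excess is $X=O(SK)=o(n^\theta)$. Fix a count vector $N$, and use the minimizing $\lambda$ in (7). The legal paths with these counts contribute at most

$$O(1)\,e^{-c_n-V(\lambda)-n\psi(\lambda)+X}=O(e^{-L_n^*+X})$$

to the mixture. There are $O(n^d)$ count vectors. Therefore $L_n^*-X-O(\log n)\le L_n^{\rm mix}\le L_n^*$. □

*Proof of Theorem 9.* A CNF formula becomes layered, with $w=1$, by repeating literals and clauses. By Spira's theorem [17], any formula of size $S_0$ can be converted in polynomial time into an equivalent one of depth $O(\log S_0)$. It thus has a layered form with $S,3^w\le S_0^{O(1)}$.

(a) Take $M=1$, pad the number of variables to $\nu=db$, and choose the least admissible $n$ satisfying the last condition in (4). Then $2^\nu=\Theta(n^{\gamma-2d\theta})$.

If the first condition in (4) fails, then $S_0\ge2^{\Omega(\nu)}$, and exhaustive search already meets the time bound in Definition 8. Otherwise, by (5), the code-length of any $\varepsilon$-optimal path reveals whether $\mu$ is 0 or 1. The reduction and the assumed algorithm take time

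$$n^{O(\theta)}(n+n^{\gamma-\delta}).$$

For small enough $\theta$ this is $O(2^{(1-\delta')\nu})$ with $\delta'>0$. For CNF formulas, $K=54d+1$.

(b) Repeat this argument with $\beta=0$ and $L_n^{\rm mix}$.

(c) Keep $db$ variables free, and let $\phi_1,\dots,\phi_M$ be the restrictions obtained from all assignments of the other $\log_2M$ variables. Take $2^b$ and $M$ within constant factors of their limits in (4). Then

$$2^\nu=\Theta\big(n^{1-2d\theta}(n/\varepsilon)^{(d-1)/2}\big).$$

The two cases give $\mu=0$ and $\mu\ge1/2$, which (5) separates. Conclude as in (a).

(d) The existence of a $d$-clique in a graph with $2^b$ vertices is expressed by a CNF formula with $db$ variables and $O(d^24^b)$ clauses of width $2b$. Take $\theta=(1-\beta)/8$. Then (4) holds with $n$ equal to a computable function of $d$ times a polynomial in $2^b$ whose degree depends only on $\beta$. Since $K=54d+1$, this is a parameterized reduction from Clique, which is W[1]-hard. □

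With $\beta=-1$, part (a) matches the exact algorithm of Theorem 2. Part (b) matches Theorem 7. For the smaller values of $d$ that these parts leave out, the algorithms are already near-linear.

Part (c) is a barrier of the kind introduced in [1]. Any polynomial improvement of our deterministic approximation algorithm would yield a derandomization that is known to imply formula lower bounds for $\mathrm E^{\rm NP}$ [4].

The Gaussian models above have no parameters to reset. The lower bounds therefore apply to the resetting criterion of [20] as well. In particular, under Hypothesis F, the running time $O(Kn^3)$ in [20, Theorem 4] cannot hold for $d\ge4$.

## 6. CONCLUSION

For fixed $K$, an optimal model sequence can be found in time $\tilde O(n^d)$, and the mixture code-length can be computed in time $\tilde O(n+n^{d/2})$. Under the hypotheses of Definition 8, neither exponent can be lowered. The term $\frac d2\log n$ that MDL charges for learning the transitions is thus also, to first order, a lower bound on the logarithm of the time needed to come within one nat of the optimum.

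The trade-off between time and code-length in [20] depends on $d$. For switching distributions with $d=1$ it disappears, even sequentially. For $d\ge3$ it is inherent: near-linear time costs $n^{1-2/d-o(1)}$ nats in the worst case.

Three questions remain open. For selection within a constant and $d\ge2$, our exponents $d/2$ and $(d+1)/2$ differ, and the larger one is supported only by the deterministic barrier. We have not optimized the dependence on $K$. We also give no faster algorithm for resetting distributions whose parameters are learned.
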